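# A BIAS AND WEIGHT DECAY REPLACE THE MARGIN PROMISE: EXACT RELU TRAINING ON NONNEGATIVE LABELS AND ON SMOOTHED DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A rectified linear unit can be trained exactly, with an exponent independent of the dimension, if an optimal neuron is promised to keep every input far from its kink. We show that weight decay can replace this promise. Take any $n$ rational inputs in the unit ball with labels in $\{0,\dots,Y\}$. A randomized algorithm minimizes the mean squared loss plus $\lambda\|w\|^2$ exactly, over neurons with a free bias, in time $(nY)^{O(1/\lambda)}\mathrm{poly}(L)$, where $L$ is the input length. The reason is that optimality in the bias forces a soft margin. The exponent is optimal under the randomized Exponential Time Hypothesis. For every fixed rational $\lambda\in(0,1]$, the problem becomes NP-hard if the bias is removed or negative labels are allowed.

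For two-layer networks of fixed width and fixed weight decay, with labels in $[-1,1]$, we prove smoothed polynomial time in every dimension, in the real-arithmetic model. After an arbitrary bounded sample is perturbed along each principal axis by a fixed fraction of its standard deviation, the optimum can with high probability be found to accuracy $\varepsilon$ in time $\mathrm{poly}(n,d,\log(1/\varepsilon))$.

## 1 INTRODUCTION

Let $\sigma(t)=\max\{0,t\}$. Fitting one neuron $x\mapsto\sigma(w^\top x+b)$ to $n$ labeled points of $\mathbb R^d$ is NP-hard (Dey et al., 2020; Goel et al., 2021). Enumerating activation patterns takes time $n^{O(d)}$ (Arora et al., 2018), and under the Exponential Time Hypothesis (ETH) this exponent is right (Froese et al., 2022). What can remove the dimension from it?

Anonymous (2026) gave one answer. If some optimal neuron has activation margin $\gamma$, so that no input comes within distance $\gamma$ of its kink, then exact training takes time $n^{O(1/\gamma^2)}$. This promise concerns the unknown solution, and one input near the kink destroys it. When the inputs have a continuous distribution that the kink passes through, one expects a margin of order $1/n$, and the bound says nothing.

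This paper proves a margin instead of assuming one. Under weight decay, a *soft* margin suffices: the fraction of inputs within distance $t$ of the kink should be $O(t)$. For one neuron with a bias and nonnegative labels, every optimum has such a margin, weighted by the labels, on every sample. For two-layer networks, a small random perturbation of the inputs supplies it.

### 1.1 Our Results

Inputs lie in the unit ball and $\lambda\in(0,1]$. The single-neuron objective is
$$F(w,b)=\frac1n\sum_{i=1}^n\big(\sigma(w^\top x_i+b)-y_i\big)^2+\lambda\|w\|^2. \tag{1}$$
The first result assumes nothing further about the inputs or the optimum.

**Theorem 1.1** (restated as Theorem 3.5). *For rational inputs and labels in $\{0,\dots,Y\}$, a randomized algorithm finds an exact global minimizer of $F$ in time $(nY)^{O(1/\lambda)}\mathrm{poly}(L)$. For arbitrary nonnegative rational labels, it finds a $(1+\varepsilon)$-approximation in time $(2/(\varepsilon\lambda))^{O(1/\lambda)}\mathrm{poly}(L)$.*

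The exponent is in fact controlled by a number $D\le5/\lambda$ that can be computed from the inputs, the maximal degrees of freedom of ridge regression. The second result shows that the exponent is optimal and that the hypotheses are needed.

**Theorem 1.2** (restated as Theorem 4.1). *Under randomized ETH, no algorithm minimizes $F$ in time $\varphi(1/\lambda)\,n^{o(1/\lambda)}\mathrm{poly}(L)$, even for labels in $\{0,1\}$. With nonnegative integer labels written in binary, the problem is NP-hard at one fixed $\lambda$. For every fixed rational $\lambda\in(0,1]$, it is NP-hard without the bias for labels in $\{0,1\}$, and with the bias for labels in $\{-1,0,1\}$.*

At fixed weight decay and with labels in $\{0,1\}$, adding one trainable parameter therefore turns an NP-hard problem into one solvable in randomized polynomial time. The third result handles several neurons and labels of both signs.

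**Theorem 1.3** (restated as Theorem 5.5). *Take any sample with inputs of norm at most $1/2$ and labels in $[-1,1]$. Move each input independently, along each principal axis of the sample, by a uniform amount of up to $\eta\le1$ standard deviations. With probability at least $1-1/n$, a randomized algorithm then trains a two-layer network of width $k$, with weight decay $\lambda$ on all parameters, to within $\varepsilon$ of the global minimum. It uses*
$$n^{\mathrm{poly}(k/(\lambda\eta))}\,\mathrm{poly}(d,\log(1/\varepsilon))$$
*real-arithmetic operations. The same holds, without perturbation and without $\eta$, for i.i.d. examples with labels in $[-1,1]$ and any log-concave input distribution on the unit ball.*

The algorithm produces a list containing the exact activation patterns of a global minimizer. The accuracy $\varepsilon$ enters only in solving one convex program per candidate.

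### 1.2 Our Techniques

A positive label makes the loss concave at the kink. If too much label mass sat near the kink, moving the bias up or down would lower the objective. This bounds the mass at every distance at once. Arguments of this kind produce the Coulomb gap and other pseudogaps in disordered systems (Efros & Shklovskii, 1975; Müller & Wyart, 2015).

We turn this bound into a *denoiser*. Add Gaussian noise of scale $\tau$ to all parameters of the optimum. Each example sees only a one-dimensional Gaussian shift, which is no worse than a shift of the bias. It follows that one convex program recovers the optimum from the noisy copy with mean squared error $O(D\tau^2)$, although the noise has squared length about $d\tau^2$.

The algorithm alternates adding noise and denoising, and halves $\tau$ each time. A change of measure shows that each halving costs a factor $e^{-O(D)}$ in the success probability, and logarithmically many halvings reveal the activation pattern. The relative-entropy calculation is the one used to analyze diffusion samplers (Chen et al., 2023), applied here to a point mass.

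For networks, the denoiser is the stationarity equation. The difficulty is that the optimum depends on the sample and might place its kinks through many inputs. We use the principle that stable randomized algorithms cannot overfit (Dwork et al., 2015). A soft margin down to one scale lets the noisy algorithm approach the optimum with inverse-polynomial probability. Stability makes it far less likely than that to reach a crowded kink. Hence the soft margin extends to the next scale.

### 1.3 Other Related Work

The closest work is Anonymous (2026), which supplies our question. As there, we finish by solving a convex program for each candidate pattern, a step due to Arora et al. (2018). For wide two-layer networks with weight decay, Pilanci & Ergen (2020) give exact algorithms whose exponent is linear in the rank of the data.

Wang & Pilanci (2023) relate weight-decay training to maximum cut, prove NP-hardness for hinge-type losses, and solve orthogonally separable samples in polynomial time. Kim & Pilanci (2024) obtain an $O(\sqrt{\log n})$-approximation for wide networks on Gaussian data with $n$ proportional to $d$.

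For $k$ bias-free units with bounded weights, Goel et al. (2021) reach additive error $\varepsilon$ in time $2^{O(k^5/\varepsilon^2)}\mathrm{poly}(n,d)$. For one unregularized neuron, Dey et al. (2020) achieve ratio $n/r$ with $O(n^r)$ convex programs. General guarantees for noisy gradient methods can be exponential in the dimension (Raginsky et al., 2017). The perturbation model of Theorem 1.3 follows Spielman & Teng (2004), with noise shaped like the covariance of the data.

### 1.4 Discussion

Our bounds are polynomial at fixed $\lambda$. They do not cover $\lambda=0$, where the margin promise retains its role. Fixed weight decay leaves few statistically significant directions, but this alone does not make exact training easy: the hard instances of Theorem 1.2 have fixed $\lambda$ too. The exponents, especially for networks, are large, and we make no claim of practicality.

### 1.5 Open Problems

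We do not know whether Theorem 1.1 can be derandomized with the same exponent. We also leave open whether the exponent in Theorem 1.3 must depend on the width, and what happens at greater depth.

### 1.6 Paper Organization

Section 2 defines the problems. Sections 3, 4 and 5 develop the three theorems. Appendix A lists imported results, Appendix B makes two comparisons, and Appendix C contains the proofs.

## 2 PRELIMINARIES

### 2.1 Training with Weight Decay

A sample is $S=(x_i,y_i)_{i\in[n]}$ with $n\ge2$ and $\|x_i\|\le1$. Write $\tilde x=(x,1)$ and $\theta=(w,b)$.

**Problem 2.1.** *Single-neuron training* asks for a minimizer of (1) over $\mathbb R^{d+1}$. The data, $\lambda$ and any accuracy parameter are rational, of total bit length $L$. Hardness refers to deciding whether the minimum is at most a given number.

The minimum is attained, since $F$ is a nonnegative convex quadratic on each of finitely many polyhedra.

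**Problem 2.2.** *Width-$k$ training* asks to minimize, over $a_j\in\mathbb R$ and $\theta_j\in\mathbb R^{d+1}$,
$$F_k=\frac1n\sum_i\Big(\sum_{j=1}^ka_j\sigma(\theta_j^\top\tilde x_i)-y_i\Big)^2+\lambda\sum_{j=1}^k\big(a_j^2+\|\theta_j\|^2\big).$$
Here the data are real. We count arithmetic operations, square roots, comparisons and Gaussian draws.

### 2.2 Degrees of Freedom and Spread Samples

**Definition 2.3.** Let $M=\frac1n\sum_i\tilde x_i\tilde x_i^\top+\lambda\,\mathrm{diag}(1,\dots,1,0)$, with inner product $\langle u,v\rangle_M=u^\top Mv$. Put $D=\max_i\tilde x_i^\top M^{-1}\tilde x_i$.

Let $\bar x$ and $C$ be the mean and covariance of the inputs. Then $\|\theta\|_M^2=(b+w^\top\bar x)^2+w^\top(C+\lambda I)w$. So $M$ is positive definite, and
$$1\le D=1+\max_i\,(x_i-\bar x)^\top(C+\lambda I)^{-1}(x_i-\bar x)\le5/\lambda .$$
This is the maximal marginal degrees of freedom of Bach (2013), with an intercept.

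**Definition 2.4.** Let $\kappa\ge1$. A random sample is *$\kappa$-spread* if its examples are independent, $\|x_i\|\le1$, $|y_i|\le1$, and the average $\mu$ of the laws of the $x_i$ satisfies
$$\mu\{x:|\pi(x)|\le t\,\|\pi\|_{L^2(\mu)}\}\le\kappa t$$
for all $t>0$ and all affine $\pi$ with $\|\pi\|_{L^2(\mu)}>0$.

Let $x_1^0,\dots,x_n^0$ have norm at most $1/2$, and let their covariance have orthonormal eigenvectors $o_l$ with eigenvalues $\nu_l^2$. For $\eta\in(0,1]$, their *$\eta$-perturbation* is $x_i=x_i^0+\eta\sum_l\zeta_{il}\nu_lo_l$, with the $\zeta_{il}$ independent and uniform on $[-1,1]$.

**Lemma 2.5** (proved in Appendix C). *With labels in $[-1,1]$, the $\eta$-perturbation of a fixed sample is $O(1/\eta)$-spread. An i.i.d. sample with such labels and log-concave inputs in the unit ball is $O(1)$-spread.*

## 3 TRAINING ONE NEURON WITHOUT A PROMISE

### 3.1 Denoising Suffices for Search

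Let $q$ be a measurable map from a Euclidean space to itself, and let $g,g_0,g_1,\dots$ be independent standard Gaussians in that space. Put $\tau_t=2^{-t}\tau_0$. The *annealing chain* from $v_0$ is
$$z_0=v_0+\tau_0g_0,\qquad z_t=q(z_{t-1})+\tau_tg_t .$$

**Lemma 3.1** (proved in Appendix C). *Suppose that $\|v_0-v^\star\|^2\le K\tau_0^2$ and that $\mathbb E\|q(v^\star+\tau_tg)-v^\star\|^2\le K\tau_t^2$ for $0\le t<T$. Then every measurable set $Z$ with $\Pr[v^\star+\tau_Tg\in Z]\ge\frac12$ satisfies $\Pr[z_T\in Z]\ge\frac14e^{-4K(T+1)}$.*

### 3.2 The Optimum Creates Its Own Margin

For the rest of this section the labels are nonnegative. The functions
$$\psi_i(t)=y_i\sigma(t)+\tfrac12\sigma(-t)^2,\qquad\Psi(\theta)=\frac1n\sum_i\psi_i(\tilde x_i^\top\theta)$$
are then convex, and
$$F(\theta)=\|\theta\|_M^2-2\Psi(\theta)+\frac1n\sum_iy_i^2 .$$
Fix a global minimizer $\theta^\star$. Put $t_i=\tilde x_i^\top\theta^\star$ and choose subgradients $\alpha_i\in\partial\psi_i(t_i)$. Define
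$$B_i(\beta)=\psi_i(t_i+\beta)-\psi_i(t_i)-\alpha_i\beta\ge0,\qquad B(u)=\frac1n\sum_iB_i(\tilde x_i^\top u).$$

**Lemma 3.2** (proved in Appendix C). *The following hold.*

*(i) For all $u$, $B(u)=\Psi(\theta^\star+u)-\Psi(\theta^\star)-\langle\theta^\star,u\rangle_M$ and $F(\theta^\star+u)-F(\theta^\star)=\|u\|_M^2-2B(u)$.*

*(ii) For all real $\beta$, $\frac1n\sum_iB_i(\beta)\le\beta^2/2$.*

*(iii) For all $t>0$, $\frac1n\sum_{i:|t_i|\le t}y_i\le4t$. In particular $|t_i|\ge y_i/(4n)$.*

Part (iii) is the soft margin. Part (ii) controls the denoiser
$$q(z)=2z-\operatorname*{arg\,min}_p\Big(\Psi(p)+\tfrac12\|p-2z\|_M^2\Big). \tag{2}$$
With auxiliary variables for $\sigma(\pm\tilde x_i^\top p)$, evaluating $q$ is a convex quadratic program.

**Lemma 3.3** (proved in Appendix C). *For $g\sim\mathcal N(0,M^{-1})$ and all $\tau\ge0$, $\mathbb E\|q(\theta^\star+\tau g)-\theta^\star\|_M^2\le2D\tau^2$.*

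### 3.3 The Algorithm and Its Analysis

Let $\bar y$ and $V$ be the mean and variance of the labels, and put $\theta_0=(0,\bar y)$. If $V=0$ then $\theta_0$ is optimal, so assume $V>0$.

**Lemma 3.4** (proved in Appendix C). *We have $\min F\ge\lambda V/4$, and some global minimizer satisfies $\|\theta^\star-\theta_0\|_M^2\le17V/\lambda$.*

For $A\subseteq[n]$, the following function can also be minimized by a convex quadratic program:
$$\Phi_A(\theta)=\frac1n\sum_{i\in A}(\tilde x_i^\top\theta-y_i)^2+\frac1n\sum_{i\notin A}\big(\sigma(\tilde x_i^\top\theta)^2+y_i^2\big)+\lambda\|w\|^2 .$$

**Algorithm 1** (with a rational target $\rho^2>0$).

1. Put $K=17D$. Choose a power of two $\tau_0$ with $V/\lambda\le\tau_0^2<4V/\lambda$, and the least $T\ge0$ with $2K\tau_T^2\le\rho^2$.
2. Let $\hat q$ round its argument to a dyadic grid, moving it by at most $\tau_T$ in the $M$-norm, and then apply $q$.
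3. Perform $8\cdot3^{\lceil4K\rceil(T+1)}$ independent runs. Each run does the following.
   - Start at $\theta=\theta_0$. For $t=0,\dots,T$, set $\theta\leftarrow\hat q(\theta+\tau_tg_t)$ with $g_t\sim\mathcal N(0,M^{-1})$.
   - Record $\theta$, and a minimizer of $\Phi_A$ for $A=\{i:y_i>0,\ \tilde x_i^\top\theta>0\}$.
4. Return the recorded neuron with the least value of $F$.

**Theorem 3.5** (restatement of Theorem 1.1; proved in Appendix C). *Problem 2.1 has randomized algorithms with success probability at least $2/3$ and the following guarantees.*

*(a) For labels in $\{0,\dots,Y\}$ with $Y\ge1$, an exact minimizer is found in time $(nY/\lambda)^{O(D)}\mathrm{poly}(L)$, and also in time $(nY)^{O(1/\lambda)}\mathrm{poly}(L)$.*

*(b) For nonnegative labels and $\varepsilon\in(0,1]$, a neuron with $F\le(1+\varepsilon)\min F$ is found in time $(2/(\varepsilon\lambda))^{O(D)}\mathrm{poly}(L)$.*

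## 4 LOWER BOUNDS IN THE WEIGHT DECAY

**The Construction.** We reduce from maximum cut. A vertex $v$ receives two inputs $\pm e_v$ with a common positive label, and the sign of $w_v$ names its side of the cut. Raising the bias would activate both inputs and erase the choice. Without a bias this cannot happen, and negative labels at the origin also prevent it.

With a bias and nonnegative labels, we place only $h=\Theta(1/\lambda)$ vertices at each label scale. Moving the bias then gains too little to pay for itself. A graph on $N$ vertices needs $N/h$ scales, so the construction hides $\Theta(1/\lambda)$ bits per halving of the scale. That is also what Algorithm 1 pays.

**Theorem 4.1** (restatement of Theorem 1.2; proved in Appendix C). *The following hold for Problem 2.1.*

*(i) Under randomized ETH, for no function $\varphi$ does a bounded-error algorithm solve it in time $\varphi(1/\lambda)n^{o(1/\lambda)}\mathrm{poly}(L)$, even for labels in $\{0,1\}$.*

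*(ii) For $\lambda=1/5000$, it is NP-hard for nonnegative integer labels written in binary.*

*(iii) For every fixed rational $\lambda\in(0,1]$, its restriction to $b=0$ is NP-hard for labels in $\{0,1\}$.*

*(iv) For every fixed rational $\lambda\in(0,1]$, it is NP-hard for labels in $\{-1,0,1\}$.*

## 5 TWO-LAYER NETWORKS ON SMOOTHED DATA

Let $S$ be $\kappa$-spread. We use the following constants, all polynomial in $k\kappa/\lambda$:
$$\Gamma=\frac{2k\kappa}\lambda,\quad\Delta=2400\Gamma,\quad K=k\Big(\frac{103\Delta}{\lambda^2}\Big)^2,\quad Q=72k\Big(\frac{601\Gamma}{\lambda^2}\Big)^2,\quad H=16Q+12K+k+8 .$$
The lemmas assume $n\ge H\ln n$. Put $\tau_t=2^{-t}$, and let $T$ be the largest integer with $n\tau_T\ge H\ln n$. Then $T+1\le\min\{n,3\ln n\}$.

### 5.1 Stationarity as a Denoiser

For a sign vector $s\in\{\pm1\}^{k'}$ with $1\le k'\le k$, put
$$R_s(v)=\frac1n\sum_i\Big(\sum_js_j\sigma(v_j^\top\tilde x_i)-y_i\Big)^2+2\lambda\sum_j\|v_j\| .$$
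The usual rescaling $v_j=|a_j|\theta_j$ gives $\min F_k=\min_{s,v}R_s(v)$, and every $v$ yields a network of cost $R_s(v)$.

Unless the zero network is optimal, discard zero units and fix a minimizer $(s,v^\star)$ with all $v_j^\star\ne0$. Write $v_j^\star=c_j^\star u_j^\star$ with $c_j^\star>0$ and $\|u_j^\star\|=1$. Put $z^\star=(u_1^\star,\dots,u_{k'}^\star,c^\star)$.

For an arbitrary $z=(u_1,\dots,u_{k'},c)$, let $f_z(x)=\sum_js_jc_j\sigma(u_j^\top\tilde x)$. Let $r_i(z)=y_i-\mathrm{clip}(f_z(x_i))$, where clipping is to $[-1/\lambda,1/\lambda]$. Thus $|r_i(z)|\le2/\lambda$. The map $q_S$ leaves $c$ unchanged and replaces $u_j$ by
$$q_S(z)_j=\frac{s_j}{\lambda n}\sum_ir_i(z)\,\mathbf 1[u_j^\top\tilde x_i>0]\,\tilde x_i .$$
We count inputs near the kinks with
$$\delta(z,x)=\min_j|u_j^\top\tilde x|,\qquad J_S(z,t)=\#\{i:\delta(z,x_i)\le t\},\qquad\bar J(z,t)=n\,\mu\{x:\delta(z,x)\le t\}.$$

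**Lemma 5.1** (proved in Appendix C). *We have $\sum_jc_j^\star\le1/(2\lambda)$. For every $j$,*
$$\frac1n\sum_i(u_j^{\star\top}\tilde x_i)^2\ge\lambda^2,\qquad\|q_S(z^\star)_j-u_j^\star\|\le\frac{2\sqrt2}{\lambda^2n}\,J_S(z^\star,0).$$

**Lemma 5.2** (proved in Appendix C). *If $0<\tau\le1$ and $J_S(z^\star,t)\le\Delta nt$ for all $t\ge\tau$, then $\mathbb E\|q_S(z^\star+\tau g)-z^\star\|^2\le K\tau^2$.*

### 5.2 Optimal Networks Have a Soft Margin

For each sign vector, let $P_S$ be the law of the annealing chain for $q_S$ from $v_0=0$. Call $z$ *crowded at step $t$* if
$$J_S(z,7\tau_t)\ge600\Gamma n\tau_t\quad\text{and}\quad\bar J(z,7\tau_t)\le27\Gamma n\tau_t .$$

**Lemma 5.3** (proved in Appendix C). *For every fixed sign vector and $0\le t\le T$, $\mathbb E_S\,P_S[z_t\text{ is crowded at step }t]\le2n^{-H}$.*

**Lemma 5.4** (proved in Appendix C). *With probability at least $1-1/n$ over $S$, every minimizer $z^\star$ as above satisfies $J_S(z^\star,t)\le\Delta nt$ for all $t\ge\tau_T$.*

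At scale $\tau_T$ only $O(\log n)$ inputs remain undecided, and their signs can be enumerated.

**Theorem 5.5** (restatement of Theorem 1.3; proved in Appendix C). *Given $k,\lambda,\kappa$ and $\varepsilon\in(0,1/2]$, a randomized algorithm uses $n^{\mathrm{poly}(k\kappa/\lambda)}\mathrm{poly}(d,\log(1/\varepsilon))$ operations and has the following guarantee. With probability at least $1-1/n$ over a $\kappa$-spread sample, it returns a network with $F_k\le\min F_k+\varepsilon$ with probability at least $2/3$. This applies to both models of Lemma 2.5.*

## REFERENCES

Anonymous. Margin, not dimension, governs the complexity of training a ReLU. Submission to ICLR 2027, 2026.

R. Arora, A. Basu, P. Mianjy, and A. Mukherjee. Understanding deep neural networks with rectified linear units. *ICLR*, 2018.

F. Bach. Sharp analysis of low-rank kernel matrix approximations. *COLT*, 2013.

S. Bubeck. Convex optimization: Algorithms and complexity. *Foundations and Trends in Machine Learning*, 8, 2015.

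A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8, 2001.

S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, and A. Zhang. Sampling is as easy as learning the score. *ICLR*, 2023.

S. Dey, G. Wang, and Y. Xie. Approximation algorithms for training one-node ReLU neural networks. *IEEE Transactions on Signal Processing*, 68, 2020.

C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. *STOC*, 2015.

A. Efros and B. Shklovskii. Coulomb gap and low temperature conductivity of disordered systems. *Journal of Physics C*, 8, 1975.

V. Froese, C. Hertrich, and R. Niedermeier. The computational complexity of ReLU network training parameterized by data dimensionality. *JAIR*, 74, 2022.

S. Goel, A. Klivans, P. Manurangsi, and D. Reichman. Tight hardness results for training depth-2 ReLU networks. *ITCS*, 2021.

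R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *JCSS*, 63, 2001.

S. Kim and M. Pilanci. Convex relaxations of ReLU neural networks approximate global optima in polynomial time. *ICML*, 2024.

M. Kozlov, S. Tarasov, and L. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics*, 20, 1980.

C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bulletin de la SMF*, 93, 1965.

M. Müller and M. Wyart. Marginal stability in structural, spin, and electron glasses. *Annual Review of Condensed Matter Physics*, 6, 2015.

C. Papadimitriou. *Computational Complexity*. Addison-Wesley, 1994.

M. Pilanci and T. Ergen. Neural networks are convex regularizers. *ICML*, 2020.

M. Raginsky, A. Rakhlin, and M. Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics: A nonasymptotic analysis. *COLT*, 2017.

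D. Spielman and S.-H. Teng. Smoothed analysis of algorithms. *JACM*, 51, 2004.

Y. Wang and M. Pilanci. Polynomial-time solutions for ReLU network training: A complexity classification via max-cut and zonotopes. arXiv:2311.10972, 2023.

## A RESULTS IMPORTED FROM THE LITERATURE

**Theorem A.1** (Kozlov et al., 1980). *A feasible rational convex quadratic program that is bounded below has a rational minimizer, computable in polynomial time.*

**Theorem A.2** (Moreau, 1965). *Let $\Psi$ be a finite convex function on a Euclidean space, and let $p(z)$ minimize $\Psi(p)+\frac12\|p-z\|^2$. Then $z-p(z)\in\partial\Psi(p(z))$, and $z\mapsto z-p(z)$ is 1-Lipschitz.*

Randomized ETH asserts that, for some $c>0$, no bounded-error algorithm solves 3-SAT on $N$ variables in time $O(2^{cN})$. Sparsification and the standard linear-size reduction through not-all-equal satisfiability give the following.

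**Theorem A.3** (Papadimitriou, 1994; Impagliazzo et al., 2001). *Maximum cut on loopless multigraphs is NP-hard. Under randomized ETH there is $c>0$ such that no bounded-error algorithm solves it in time $O(2^{cN})$ on multigraphs with $N$ vertices and $O(N)$ edges.*

**Theorem A.4** (Carbery & Wright, 2001, degree one). *There is an absolute constant $C_0\ge1$ such that every real log-concave random variable $X$ with $\mathbb EX^2>0$ satisfies $\Pr[|X|\le t\sqrt{\mathbb EX^2}]\le C_0t$ for all $t>0$.*

**Theorem A.5** (McDiarmid, 1989). *Suppose a function of $n$ independent variables changes by at most $c$ when one variable changes. It exceeds its mean by more than $t$ with probability at most $\exp(-2t^2/(nc^2))$.*

**Theorem A.6** (ellipsoid method; see Bubeck, 2015). *A convex function with values in $[0,R]$ on a ball of $\mathbb R^N$ can be minimized there to accuracy $\varepsilon$ with $\mathrm{poly}(N,\log(2+R/\varepsilon))$ operations and evaluations of values and subgradients.*

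## B COMPARISON WITH NEIGHBORING LOWER BOUNDS

**Remark B.1.** The hard instances of Anonymous (2026) have a bias and labels in $\{0,1\}$, but no weight decay. Theorem 3.5(a) shows that no family with these labels stays hard once a fixed weight decay is added.

**Remark B.2.** Under a hypothesis on densest subgraphs, Goel et al. (2021) rule out additive error $\varepsilon$ for one neuron in time $2^{o(1/\varepsilon^2)}\mathrm{poly}(n,d)$. Their neuron has a norm constraint and no bias, so this is consistent with the polynomial dependence on $1/\varepsilon$ in Theorem 3.5(b).

## C OMITTED PROOFS

### C.1 Spread Samples

*Proof of Lemma 2.5.* Affine images of log-concave laws are log-concave, so the second claim is Theorem A.4.

For the first, each perturbation is log-concave and has norm at most $\eta(\sum_l\nu_l^2)^{1/2}\le1/2$. Let $a$ and $\nu^2$ be the mean and variance of the numbers $\pi(x_i^0)$. Then
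$$\rho_i^2:=\mathbb E\,\pi(x_i)^2=\pi(x_i^0)^2+\eta^2\nu^2/3,\qquad\rho^2:=\|\pi\|_{L^2(\mu)}^2\le a^2+2\nu^2 .$$
By Theorem A.4, $\mu\{|\pi|\le t\rho\}\le C_0t\cdot\frac1n\sum_i\rho/\rho_i$. If $\nu=0$, every ratio equals 1. Otherwise $\rho_i\ge\eta\nu/2$, and there are two cases.

If $|a|\le2\nu$, then $\rho\le3\nu$ and every ratio is at most $6/\eta$. If $|a|>2\nu$, then $\rho\le2|a|$. By Chebyshev's inequality, at most a fraction $4\nu^2/a^2$ of the indices have $\rho_i<|a|/2$. The average ratio is therefore at most
$$4+\frac{4\nu^2}{a^2}\cdot\frac{4|a|}{\eta\nu}\le\frac{12}\eta .\qquad\square$$

### C.2 One Neuron

*Proof of Lemma 3.1.* Let $P$ be the law of $(z_0,\dots,z_T)$, and $P^\star$ the law of $(v^\star+\tau_tg_t)_{t\le T}$. The chain rule for relative entropy gives
$$\mathrm{KL}(P^\star\|P)=\frac{\|v_0-v^\star\|^2}{2\tau_0^2}+\sum_{t=1}^T\frac{\mathbb E\|q(v^\star+\tau_{t-1}g)-v^\star\|^2}{2\tau_t^2}\le2K(T+1).$$
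Let $p^\star\ge\frac12$ and $p$ be the probabilities, under the two laws, that the last coordinate lies in $Z$. Data processing gives $\mathrm{KL}(P^\star\|P)\ge p^\star\ln(1/p)-\ln2$. Hence $\ln(1/p)\le4K(T+1)+\ln4$. □

*Proof of Lemma 3.2.* (i) Put $a=M^{-1}\frac1n\sum_i\alpha_i\tilde x_i$, so that $\Psi(\theta^\star+u)-\Psi(\theta^\star)=\langle a,u\rangle_M+B(u)$. Then
$$0\le F(\theta^\star+u)-F(\theta^\star)=\|u\|_M^2+2\langle\theta^\star-a,u\rangle_M-2B(u).$$
Take $u=a-\theta^\star$. Since $B\ge0$, we get $\|a-\theta^\star\|_M^2\le0$. So $a=\theta^\star$, and both identities follow.

(ii) The bias shift $u=(0,\beta)$ has $\|u\|_M^2=\beta^2$ and $\tilde x_i^\top u=\beta$ for every $i$. Apply (i) and optimality.

(iii) The function $\psi_i-y_i\sigma$ is convex. So for $|t_i|\le t$,
$$B_i(2t)+B_i(-2t)\ge y_i\big(\sigma(t_i+2t)+\sigma(t_i-2t)-2\sigma(t_i)\big)=y_i(2t-|t_i|)\ge y_it .$$
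By (ii), the average of the left side over all $i$ is at most $4t^2$. This gives the first claim. Letting $t$ decrease to $|t_i|$ gives the second. □

*Proof of Lemma 3.3.* Subgradients here refer to the $M$-inner product. Let $p$ be the minimizer in (2), and put $e=q(z)-\theta^\star$. Theorem A.2 gives $q(z)\in\partial\Psi(p)$, so $e\in\partial B(p-\theta^\star)$ by Lemma 3.2(i). Since $2(z-\theta^\star)-(p-\theta^\star)=e$,
$$B\big(2(z-\theta^\star)\big)\ge B(p-\theta^\star)+\|e\|_M^2\ge\|e\|_M^2 .$$
Now let $z=\theta^\star+\tau g$. Each $\tilde x_i^\top g$ is a centered Gaussian of variance at most $D$. Each $B_i$ is convex and minimized at 0, so it is nondecreasing along both rays from 0. With $\xi\sim\mathcal N(0,1)$, Lemma 3.2(ii) gives
$$\mathbb EB(2\tau g)\le\mathbb E\,\frac1n\sum_iB_i(2\tau\sqrt D\,\xi)\le\tfrac12\,\mathbb E(2\tau\sqrt D\,\xi)^2=2D\tau^2 .\qquad\square$$

*Proof of Lemma 3.4.* We have $\min F\le F(\theta_0)=V$. Put $a=\sqrt{\min F/\lambda}$, so that $\|w^\star\|\le a$ and $\sqrt{\min F}\le a$. We may assume $b^\star\ge-\|w^\star\|$, since raising a smaller bias to that value changes no output.

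Every output lies within $a$ of $\sigma(b^\star)$. Hence
$$V+(\bar y-\sigma(b^\star))^2=\frac1n\sum_i(y_i-\sigma(b^\star))^2\le4a^2 .$$
This gives $\min F\ge\lambda V/4$ and $|\bar y-b^\star|\le3a$. So $|\tilde x_i^\top(\theta^\star-\theta_0)|\le4a$ for all $i$, and $\|\theta^\star-\theta_0\|_M^2\le17a^2\le17V/\lambda$. □

*Proof of Theorem 3.5.* Take $\theta^\star$ from Lemma 3.4, and work in the $M$-inner product, whose standard Gaussian is $\mathcal N(0,M^{-1})$.

*Reaching the optimum.* The map $q$ is 2-Lipschitz by Theorem A.2. For $t\le T$, Lemma 3.3 therefore gives
$$\mathbb E\|\hat q(\theta^\star+\tau_tg)-\theta^\star\|_M^2\le4D\tau_t^2+8\tau_T^2\le K\tau_t^2 .$$
Also $\|\theta_0-\theta^\star\|_M^2\le K\tau_0^2$. By Markov's inequality, Lemma 3.1 applies to $Z=\{z:\|\hat q(z)-\theta^\star\|_M^2\le2K\tau_T^2\}$. A run thus ends within $\rho$ of $\theta^\star$ with probability at least $\frac14e^{-4K(T+1)}$. Some run does so with probability at least $1-e^{-2}$. The number of runs is $(2+K\tau_0^2/\rho^2)^{O(D)}$.

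*Part (a).* Take $\rho^2=1/(25n^2D)$. In a successful run, each preactivation is within $\sqrt D\rho=1/(5n)$ of $t_i$. A positive label is at least 1, and then $|t_i|\ge1/(4n)$ by Lemma 3.2(iii). So the run finds $A=\{i:y_i>0,\ t_i>0\}$.

For nonnegative labels, $\Phi_A\ge F$ holds term by term, and for this $A$ we have $\Phi_A(\theta^\star)=F(\theta^\star)$. Every minimizer of $\Phi_A$ therefore minimizes $F$. Since $V\le Y^2$ and $D\le5/\lambda$, there are $(nY/\lambda)^{O(D)}$ runs. If $\lambda\ge1/n$, this is $(nY)^{O(1/\lambda)}$. Otherwise we obtain the second bound by trying all $2^n\le2^{1/\lambda}$ sets $A$.

*Part (b).* Take $\rho^2=\varepsilon\lambda V/4\le\varepsilon\min F$. By Lemma 3.2(i), a successful run has $F(\theta)\le\min F+\rho^2$. Moreover $K\tau_0^2/\rho^2=O(1/(\varepsilon\lambda^3))$.

*Bit complexity.* We have $T\le\mathrm{poly}(L)$, and the grid can have mesh $2^{-\mathrm{poly}(L)}$. Gaussian vectors are used only after rounding. Each coordinate has variance at least $2^{-\mathrm{poly}(L)}$, so it is unlikely to lie extremely close to a rounding boundary. Computing with $\mathrm{poly}(L,\log(1/\delta))$ bits therefore samples a rounded vector to total variation error $\delta$. A suitable $\delta=2^{-O(K(T+1))}$ keeps the total error below $0.1$.

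The map $q$ is 2-Lipschitz and fixes $\theta^\star$, so magnitudes grow at most exponentially in $T$. Rounding resets denominators at every step. All quadratic programs thus have size $\mathrm{poly}(L,D)$, and Theorem A.1 solves them exactly. □

### C.3 Lower Bounds

Take a multigraph on $[N]$ with $m\ge1$ edges, and let $U$ be the least number of edges left uncut by a bipartition. Let $\Lambda\ge128(N+m)^3$ be an integer. We will arrange that $\lambda n=\Lambda$, so $nF$ is the sum of the losses plus $\Lambda\|w\|^2$.

Each vertex has a scale $\omega_v\ge1$. The sample contains

- two *vertex points* $\pm e_v$ with label $y_v=(\Lambda+1)\omega_v$, for every vertex $v$;
- two *edge points* $\pm\frac12(e_u/\omega_u+e_v/\omega_v)$ with label 0, for every edge $uv$;
- further points, specified in the proof of Theorem 4.1.

Put $\epsilon_v=|w_v|-\omega_v$, and let $\mathcal L$ be $nF$ without the losses of the edge points.

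**Lemma C.1.** *Suppose that for every choice of signs, some neuron with $b=0$ and $w_v=\pm\omega_v$ has $\mathcal L=\mathcal L^\star$. Then $\min nF\le\mathcal L^\star+U$. If moreover some minimizer of $F$ satisfies*
$$\mathcal L\ge\mathcal L^\star+\frac\Lambda2\Big(b^2+\sum_v\epsilon_v^2\Big), \tag{3}$$
*then $\min nF\ge\mathcal L^\star+U-\frac12$.*

*Proof.* At the stated neurons, a cut edge costs 0 and an uncut edge costs 1. This gives the upper bound. At the minimizer, (3) then yields $|b|,|\epsilon_v|\le\sqrt{2m/\Lambda}\le1/(8m)$.

Partition the vertices by the signs of the $w_v$. Each uncut edge has an edge point with preactivation at least $1-1/(4m)$, and hence with loss at least $1-1/(2m)$. The edge points thus cost at least $U-\frac12$. □

Let $G_v$ be the loss of the two points of $v$ plus $\Lambda w_v^2$, and put $G_v^\star=2y_v^2-(\Lambda+1)\omega_v^2$. If $|b|\le|w_v|$, then $G_v$ equals
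$$\hat G_v:=(|w_v|+b-y_v)^2+y_v^2+\Lambda w_v^2=G_v^\star-2\Lambda\omega_vb+(\epsilon_v+b)^2+\Lambda\epsilon_v^2 . \tag{4}$$

**Lemma C.2.** *For every neuron,*
$$G_v\ge G_v^\star-2\Lambda\omega_vb+\tfrac\Lambda2\epsilon_v^2-\mathbf 1[\omega_v<40|b|]\,\big(4\Lambda\omega_v|b|+b^2\big).$$

*Proof.* By (4) we may assume $|b|>|w_v|$. If $b>0$, the second point has output at most $b$, so $G_v\ge\hat G_v-2y_vb$. If $b<0$, the first term of $\hat G_v$ is at most $(y_v+|b|)^2$, and in $G_v$ it is replaced by $y_v^2$. In both cases $G_v\ge\hat G_v-4\Lambda\omega_v|b|-b^2$.

If also $\omega_v\ge40|b|$, then $|\epsilon_v|\ge\omega_v/2$. In that case $4\Lambda\omega_v|b|+b^2\le\Lambda\omega_v^2/8\le\Lambda\epsilon_v^2/2$. □

*Proof of Theorem 4.1.* By Lemma C.1, the minimum determines $U$ once the hypotheses of that lemma are checked.

We use two transformations, neither of which changes $\lambda$. Scaling all labels by $c>0$ scales the minimum by $c^2$. If the labels are integers with $|y_i|\le Y$, we may replace example $i$ by $Y$ copies of $x_i$, of which $|y_i|$ have label $\mathrm{sign}(y_i)$ and the others 0. The new objective equals the objective for the labels $y_i/Y$ plus a known constant.

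*Parts (i) and (ii).* Fix an integer $h\ge1$ and put
$$\Lambda=128(N+m)^3,\quad\lambda=\frac1{5000h},\quad n=5000\Lambda h,\quad\omega_v=2^{\lfloor(v-1)/h\rfloor},\quad W=\Lambda\sum_v\omega_v .$$
Let $n_0=n/2-N-m\ge2000\Lambda h$, and let
$$r=-(2\Lambda+1)W/n_0,\qquad r'=(2\Lambda+2)W/n_0 .$$
On a new coordinate add *anchors*: $n_0$ copies of $e_0$ with label $W-r$, and $n_0$ copies of $e_0/2$ with label $W/2-r'$. Since $|r|,|r'|\le W/500$, both labels lie in $[W/3,2W]$.

The neurons with $w_0=W$, $b=0$ and $w_v=\pm\omega_v$ all have
$$\mathcal L=\mathcal L^\star:=A^\star+\sum_vG_v^\star,\qquad A^\star=n_0(r^2+r'^2)+\Lambda W^2 .$$
Using $\sum_vG_v^\star\le8W^2$ and $m\le W^2$, we get
$$\min nF\le\mathcal L^\star+m\le\frac{2n_0W^2}{500^2}+(\Lambda+9)W^2<\frac{n_0W^2}9 .$$
Silencing either group of anchors costs at least $n_0W^2/9$. So every minimizer activates both groups.

Write $w_0=W+a$. We have $n_0(r+r'/2)=-\Lambda W$ and $n_0(r+r')=W$. At a minimizer, the loss of the anchors plus $\Lambda w_0^2$ is therefore
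$$A^\star+2Wb+n_0\big((a+b)^2+(a/2+b)^2\big)+\Lambda a^2\ \ge\ A^\star+2Wb+400\Lambda h\,b^2 .$$
The inequality is Cauchy–Schwarz applied to $b=2(a/2+b)-(a+b)$.

At most $h$ vertices share each power of two, so the scales below $40|b|$ sum to at most $80h|b|$. Lemma C.2 gives
$$\sum_vG_v\ge\sum_vG_v^\star-2Wb+\frac\Lambda2\sum_v\epsilon_v^2-(320\Lambda h+N)b^2 .$$
Adding the last two bounds proves (3).

After scaling by $n_0$, the labels are integers in $[0,Y]$ with $Y=2n_0W\le2^{N/h}\mathrm{poly}(N,m,h)$. For $h=1$ the reduction runs in polynomial time, which proves (ii).

For (i), take $m=O(N)$ and pass to labels in $\{0,1\}$. For fixed $h$, the instance has size $2^{N/h}\mathrm{poly}(N)$. An algorithm with exponent $g(1/\lambda)=o(1/\lambda)$ would solve maximum cut in time
$$2^{(g(5000h)+O(1))N/h}\,N^{O_h(1)} .$$
For a large constant $h$ this contradicts Theorem A.3.

*Part (iii).* Take every $\omega_v=1$. Choose $\Lambda$ of polynomial size so that $n=\Lambda/\lambda$ is an integer, and fill the sample with copies of the origin labeled 0. For $b=0$, identity (4) gives both hypotheses of Lemma C.1. The labels are integers of polynomial size, so we may pass to $\{0,1\}$.

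*Part (iv).* In the sample of (iii), give $2N$ copies of the origin the label $-y$, where $y=\Lambda+1$. The first hypothesis of Lemma C.1 holds with $\mathcal L^\star=\sum_vG_v^\star+2Ny^2$.

Raising the bias from 0 to $b>0$ saves at most $2yb$ on each of the $2N$ vertex points. It costs at least $2yb$ on each negatively labeled point, and saves nothing on points labeled 0. So some minimizer has $b\le0$.

Consider that minimizer. If $|w_v|<|b|$, then $G_v\ge2y^2=G_v^\star+\Lambda+1$. Otherwise (4) gives $G_v\ge G_v^\star+2\Lambda|b|+\Lambda\epsilon_v^2$. Since $\mathcal L\le\mathcal L^\star+m$, the first case never occurs and $|b|\le1$. This proves (3). Finally, pass to labels in $\{-1,0,1\}$. □

### C.4 Two-Layer Networks

*Proof of Lemma 5.1.* Since $R_s(v^\star)\le R_s(0)\le1$, we have $\sum_jc_j^\star\le1/(2\lambda)$. So no clipping occurs at $z^\star$, and the residuals $r_i=r_i(z^\star)$ satisfy $\frac1n\sum_ir_i^2\le1$.

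Put $\phi=u_j^\star-q_S(z^\star)_j$. The one-sided derivative of $R_s$ at $v^\star$, in the variable $v_j$ and the direction $e$, is
$$2\lambda\,\phi^\top e-\frac{2s_j}n\sum_{i:\,u_j^{\star\top}\tilde x_i=0}r_i\,\sigma(e^\top\tilde x_i)\ \ge\ 0 .$$
Taking $e=-\phi$, with $|r_i|\le2/\lambda$ and $\|\tilde x_i\|\le\sqrt2$, gives the bound on $\|\phi\|$. Taking $e=\pm u_j^\star$ gives $\phi^\top u_j^\star=0$, that is, $\lambda=\frac{s_j}n\sum_ir_i\sigma(u_j^{\star\top}\tilde x_i)$. Cauchy–Schwarz gives the remaining claim. □

*Proof of Lemma 5.2.* Write $g=(g_1,\dots,g_{k'},g')$ and $z=z^\star+\tau g$. Put $\xi_{ij}=g_j^\top\tilde x_i$, a Gaussian of variance at most 2, and $\delta_i=\delta(z^\star,x_i)$.

If unit $j$ changes its activation on $x_i$, or if $\delta_i=0$, then $\tau|\xi_{ij}|\ge\delta_i$. Lemma 5.1 therefore gives
$$\|q_S(z)_j-u_j^\star\|\le\frac{\sqrt2}{\lambda n}\sum_i\Big(|r_i(z)-r_i(z^\star)|+\frac4\lambda\mathbf 1[\tau|\xi_{ij}|\ge\delta_i]\Big). \tag{5}$$
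We bound the $L^2$ norm of each term over $g$. Clipping is 1-Lipschitz, so
$$|r_i(z)-r_i(z^\star)|\le\sum_l\Big(\tau|g_l'|(\sqrt2+\tau|\xi_{il}|)+c_l^\star\tau|\xi_{il}|\Big).$$
This has $L^2$ norm at most $\tau(2\sqrt2k+\sqrt2/(2\lambda))\le4k\tau/\lambda$.

Since $\mathbb E\xi_{ij}^4\le12$, the indicator has $L^2$ norm at most $\min\{1,4\tau^2/\delta_i^2\}$. Grouping the $\delta_i$ dyadically, these norms sum to at most
$$J_S(z^\star,\tau)+\sum_{l\ge0}4^{1-l}J_S(z^\star,2^{l+1}\tau)\le17\Delta n\tau .$$
By Minkowski's inequality, (5) has $L^2$ norm at most $\sqrt2(4k+68\Delta)\tau/\lambda^2\le102\Delta\tau/\lambda^2$. Square this, sum over $j$, and add at most $k\tau^2$ for the coordinates $c$. □

*Proof of Lemma 5.3.* Put $\tau=\tau_t$ and $m=\lceil600\Gamma n\tau\rceil$, so that $H\ln n\le m\le601\Gamma n\tau$. If $m>n$, no point is crowded. Otherwise, for $I\subseteq[n]$ of size $m$, let $S^I$ be $S$ with the examples in $I$ replaced by independent copies.

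*Stability.* One example contributes a vector of norm at most $3\sqrt k/(\lambda^2n)$ to $q_S$. So $\|q_S(z)-q_{S^I}(z)\|\le6\sqrt k\,m/(\lambda^2n)$ for all $z$. The vectors $\beta_l=(q_S(z_{l-1})-q_{S^I}(z_{l-1}))/\tau_l$ thus satisfy $\sum_{l=1}^t\|\beta_l\|^2\le Q$.

Under $P_S$, the log-likelihood ratio of $(z_0,\dots,z_t)$ against $P_{S^I}$ is
$$\sum_{l=1}^t g_l^\top\beta_l+\tfrac12\sum_{l=1}^t\|\beta_l\|^2 .$$
Each $\beta_l$ is determined before $g_l$ is drawn, so the first sum is sub-Gaussian with variance proxy $Q$. The log-ratio exceeds $m$ with probability at most $\exp(-m^2/(8Q))\le n^{-2m}$. Hence, for every measurable $Z$,
$$P_S[z_t\in Z]\le e^mP_{S^I}[z_t\in Z]+n^{-2m}. \tag{6}$$

*Counting.* Let $Z_I$ be the set of $z$ with $\bar J(z,7\tau)\le27\Gamma n\tau$ and $\delta(z,x_i)\le7\tau$ for all $i\in I$. Every crowded $z$ lies in some $Z_I$.

The sample $S^I$ is independent of $(x_i)_{i\in I}$ and has the same law as $S$. Let $\bar P$ be the law of $z_t$ averaged over the sample. For fixed $z$ put $p_i(z)=\Pr[\delta(z,x_i)\le7\tau]$, so that $\sum_ip_i(z)=\bar J(z,7\tau)$. Then
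$$\sum_I\mathbb E\,P_{S^I}[z_t\in Z_I]=\mathbb E_{z\sim\bar P}\Big[\mathbf 1[\bar J(z,7\tau)\le27\Gamma n\tau]\sum_I\prod_{i\in I}p_i(z)\Big]\le\frac{(27\Gamma n\tau)^m}{m!}\le\Big(\frac{27e}{600}\Big)^m .$$
Now sum (6) over $I$ and take expectations. Since $27e^2/600<1/e$ and $n\ge3$, the total is at most $e^{-m}+n^{-m}\le2e^{-m}\le2n^{-H}$. □

*Proof of Lemma 5.4.* We first fix two events that do not refer to a minimizer.

The Frobenius distance between $\frac1n\sum_i\tilde x_i\tilde x_i^\top$ and its expectation has mean at most $2/\sqrt n\le\lambda^2/2$. One example changes it by at most $4/n$. By Theorem A.5, it is at most $3\lambda^2/4$ except with probability $\exp(-n\lambda^4/128)\le1/(2n)$. On this event, Lemma 5.1 gives $\mathbb E_{x\sim\mu}(u_j^{\star\top}\tilde x)^2\ge\lambda^2/4$. Since the sample is $\kappa$-spread,
$$\mu\{|u_j^{\star\top}\tilde x|\le a\}\le\Gamma a/k\qquad\text{for all }a>0. \tag{7}$$

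There are fewer than $2^{k+1}$ sign vectors and at most $n$ steps. By Lemma 5.3 and Markov's inequality, except with probability $1/(2n)$, all of them satisfy
$$P_S[z_t\text{ is crowded at step }t]\le2^{k+3}n^{2-H}\le n^{-12K-3}. \tag{8}$$

Fix a sample in both events. We claim that $J_S(z^\star,\tau_t)\le\frac\Delta2n\tau_t$ for all $t\le T$. By monotonicity this implies the lemma. The claim is trivial for $t=0$, so suppose that it first fails at some $t\ge1$.

Then $J_S(z^\star,a)\le\Delta na$ for all $a\ge\tau_{t-1}$. Also $\|z^\star\|^2\le k+1/(4\lambda^2)\le K$. By Lemma 5.2, the hypotheses of Lemma 3.1 hold up to step $t$. Put $\tau=\tau_t$ and $z=z^\star+\tau g$. We show that $z$ is crowded with probability at least $\frac12$.

An input with $\delta(z^\star,x_i)\le\tau$ has $\delta(z,x_i)>7\tau$ with probability at most $2/36$, by Chebyshev's inequality. By Markov's inequality, with probability at least $8/9$,
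$$J_S(z,7\tau)\ge\tfrac12J_S(z^\star,\tau)>600\Gamma n\tau .$$
Next, let $x\sim\mu$ and $\xi\sim\mathcal N(0,1)$ be independent. By (7),
$$\mathbb E_g\bar J(z,7\tau)\le n\sum_j\Pr\big[|u_j^{\star\top}\tilde x|\le\tau(7+\sqrt2|\xi|)\big]\le9\Gamma n\tau .$$
So $\bar J(z,7\tau)\le27\Gamma n\tau$ with probability at least $2/3$, and $z$ is crowded with probability at least $5/9$.

Lemma 3.1 now shows that $z_t$ is crowded with probability at least $\frac14e^{-4K(t+1)}\ge\frac14n^{-12K}$. This contradicts (8). □

*Proof of Theorem 5.5.* We list pairs $(s,\chi)$, where $\chi\in\{0,1\}^{n\times k'}$ is a candidate activation pattern. If $n<H\ln n$, we list all pairs, which is affordable because $2^{kn}\le n^{kH}$.

Otherwise, run the chain $\lceil8n^{12K}\rceil$ times for each sign vector. For each run put $\hat z=q_S(z_T)$ and $\rho=\sqrt{2K}\,\tau_T$, and call $i$ *undecided* if $\delta(\hat z,x_i)\le2\rho$. Discard the run if more than $8\Delta\sqrt{2K}H\ln n$ indices are undecided. For each remaining run, list all patterns that agree with $\hat z$ on the other indices. The list has size $n^{\mathrm{poly}(k\kappa/\lambda)}$.

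*The optimal pattern is listed.* Suppose that the zero network is not optimal and that the event of Lemma 5.4 holds. Consider a run with the signs of $z^\star$. By Lemma 5.2, Markov's inequality and Lemma 3.1, it has $\|\hat z-z^\star\|\le\rho$ with probability at least $\frac14n^{-12K}$. Some run does so with probability at least $1-e^{-2}$.

In that run, every preactivation is within $2\rho$ of its value at $z^\star$. The decided indices thus have the correct activations. The number of undecided indices is at most
$$J_S(z^\star,4\rho)\le4\Delta n\rho\le8\Delta\sqrt{2K}H\ln n,$$
because $n\tau_T<2H\ln n$. So the run is kept, and the pattern of $v^\star$ is listed.

*One convex program per pattern.* For each listed pair define the convex function
$$\Phi_{s,\chi}(v)=\frac1n\sum_i\Big(\Big|\sum_js_j\chi_{ij}v_j^\top\tilde x_i-y_i\Big|+\sum_j\sigma\big((1-2\chi_{ij})v_j^\top\tilde x_i\big)\Big)^2+2\lambda\sum_j\|v_j\| .$$
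For $\chi\in\{0,1\}$ we have $\sigma(t)=\chi t+\sigma((1-2\chi)t)$. Hence $\Phi_{s,\chi}\ge R_s$, with equality when $v$ has pattern $\chi$.

Use Theorem A.6 to minimize each $\Phi_{s,\chi}$ to accuracy $\varepsilon$ on the ball of radius $1/\lambda$. This ball contains $v^\star$, and the function is bounded there by $\mathrm{poly}(k/\lambda)$. Return the best network found, including the zero network among the candidates. Its cost is at most $\min F_k+\varepsilon$. □
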